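# Rigidity of Abnormal Extrema under Removal of Constraints: a Second-Order Steinitz Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sarychev and Tchemisova proved that abnormal second-order sufficient conditions, with strict complementarity, make a feasible point of a system of equalities and inequalities in $\mathbb R^n$ rigid, that is, isolated. We ask how many of the constraints must be kept to preserve rigidity, assuming these conditions hold and the active gradients have a nonzero common kernel. In the worst case the answer is exactly $n(n+1)/2$. If the normalized Hessian of the Lagrange function has positivity margin $\alpha$, the worst case is of order $\min\{n^2,\ n+\sqrt n/\alpha\}$, up to a factor $\ln^2 n$. Preserving the sufficient conditions themselves requires order $\min\{n^2,\ n+\alpha^{-2}\}$, up to a factor $\ln n$. All lower bounds come from explicit systems of degree at most two.

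**Key words:** nonlinear programming, abnormal extremum, rigidity, Steinitz theorem, quadratic forms

## 1 Introduction

A point which is isolated in a polyhedron in $\mathbb R^n$ is already isolated by $2n$ of the defining inequalities. This is the theorem of Steinitz [16]. It carries over to smooth constraints whenever their linearizations isolate the point, and its quantitative forms have been studied in [3, 9].

At an abnormal extremum, where the Lagrange multiplier of the objective function is zero, a point may be isolated although the linearized constraints leave it free to move. Agrachev and Sarychev [1] showed for equality constraints that abnormal second-order sufficient conditions force such rigidity. Sarychev and Tchemisova [15] extended this to mixed constraints. They also proved that the violation of the constraints grows at least quadratically with the distance from the point. For tensegrity frameworks the corresponding condition is known as prestress stability [5].

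The proof in [15] involves every active inequality, each with a positive multiplier. One would like to strengthen its conclusion in the manner of Steinitz, by showing that a small subsystem already isolates the point.

The known tools do this by reducing the support of the multiplier. Carathéodory's theorem leaves $O(n^2)$ constraints. Suppose that all gradients vanish, the Hessians have norm at most one, and a convex combination of them has least eigenvalue $\alpha>0$. Then matrix sampling [2, 17] leaves $O(\alpha^{-2}\ln n)$ constraints. A direct net argument in the style of [8] gives $O(n\alpha^{-1}\ln(2/\alpha))$, which is no better than the smaller of these two bounds, apart from logarithms. The linear-size sparsification of [6] needs every form to be semidefinite.

We determine how far the conclusion of [15] can be strengthened in this direction. Without a quantitative assumption the Carathéodory count is exact. With margin $\alpha$, about $n+\sqrt n/\alpha$ constraints suffice, and this is optimal up to logarithms until it reaches $n^2$. Reducing the support of the multiplier cannot give this bound. For instance, at $\alpha=1/n$ rigidity can always be preserved by $O(n^{3/2}\ln^2n)$ constraints, while the hypotheses of [15] may require order $n^2$.

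## 2 Rigid Subsystems of Mixed Constraints: Lower and Upper Bounds

Consider in $\mathbb R^n$ the finite system

$$g_j(x)=0,\quad j\in E;\qquad g_j(x)\le 0,\quad j\in I. \tag{1}$$

We study the point $0$ and discard the passive constraints. Thus $g_j(0)=0$ for all $j\in J=E\cup I$. Each $g_j$ is assumed twice differentiable at $0$. Put

$$a_j=\nabla g_j(0),\qquad M=\{\xi:\langle a_j,\xi\rangle=0,\ j\in J\},\qquad d=\dim M,\qquad p=n-d,$$

and let $q_j(\xi)=\frac12g_j''(0)(\xi,\xi)$ for $\xi\in M$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or quadratic form. The letters $c,C,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.

For a subsystem $S\subset J$, let $\Phi_S(x)$ be the largest of the numbers $|g_j(x)|$, $j\in S\cap E$, and $g_j(x)$, $j\in S\cap I$. The subsystem is *rigid* if $0$ is isolated in its feasible set.

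Call (1) *certified* if $M\neq\{0\}$ and there are $\alpha>0$ and multipliers $\mu_j$, positive for $j\in I$, such that

$$\sum_j\mu_ja_j=0,\qquad \sum_j\mu_jq_j(\xi)\ge\alpha|\xi|^2,\quad \xi\in M. \tag{2}$$

These are the hypotheses of the abnormal case of [15, Theorem 1], so a certified system is rigid. The excluded case $M=\{0\}$ is covered by the theorem of Steinitz. For a subsystem, the definition refers to its own kernel and its own multipliers.

We say that (1) *has margin* $\alpha$ if, in addition,

$$\|q_j\|\le1\ \text{ for all } j,\qquad \sum_j|\mu_j|=1. \tag{3}$$

Every certified system has some margin $\alpha\in(0,1]$ after its constraints are multiplied by positive numbers.

Let $R(n,\alpha)$ be the least number such that every system in $\mathbb R^n$ with margin $\alpha$ has a rigid subsystem of at most that size. Define $R^*(n,\alpha)$ in the same way with certified subsystems.

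**Theorem 1 (Number of constraints needed for abnormal rigidity)** *Let $n\ge2$ and $0<\alpha\le1$.*

*i) Every certified system has a certified subsystem of size at most*

$$2p+\frac{d(d+1)}2\le\frac{n(n+1)}2 .$$

*For all $p\ge0$ and $d\ge1$ there is a certified system of exactly $2p+d(d+1)/2$ inequalities with no proper rigid subsystem.*

*ii) We have*

$$c\min\Big\{n^2,\ n+\frac{\sqrt n}{\alpha}\Big\}\le R(n,\alpha)\le C\ln^2 n\cdot\min\Big\{n^2,\ n+\frac{\sqrt n}{\alpha}\Big\}. \tag{4}$$

*Moreover, every system with margin $\alpha$ has a subsystem $S$ of size at most $C(p+\sqrt n/\alpha)\ln^2n$ such that, in a neighborhood of $0$,*

$$\Phi_S(x)\ge\frac\alpha2|x|^2. \tag{5}$$

*iii) We have*

$$c\min\{n^2,\ n+\alpha^{-2}\}\le R^*(n,\alpha)\le C\ln n\cdot\min\{n^2,\ n+\alpha^{-2}\}. \tag{6}$$

*Moreover, every system with margin $\alpha$ has a subsystem with margin $\alpha/2$ and size at most $4p+3+16\alpha^{-2}\ln d$.*

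**Remark 1.** The main new statements are ii) and the gap between (4) and (6). We know of no earlier bound of order $\sqrt n/\alpha$, even for homogeneous quadratic constraints. The upper bounds in i) and iii) adapt standard arguments. We do not determine whether the logarithms are necessary.

**Remark 2.** The theorem also applies to the normal case of [15]. If $f_0$ is the objective function, adjoin the inequality $f_0(x)-f_0(0)\le0$ to the constraints. Any rigid subsystem of the enlarged system gives a set of constraints under which $0$ is still a strict local minimizer.

**Remark 3.** Hypothesis (2) cannot be replaced by quadratic growth of $\Phi_J$. Take $g_j(x)=\langle e_j,x\rangle^2-|x|^2/2\le0$, where the $e_j$ form a sufficiently fine net in the unit sphere. Then $\|q_j\|\le1$ and $\Phi_J(x)\ge|x|^2/4$. Each constraint excludes two spherical caps of total normalized measure at most $2e^{-n/4}$. A rigid subsystem therefore has at least $e^{n/4}/2$ constraints.

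**Proof.**

We begin with the lower bounds.

**Example 1.** Let $x=(y,u)$, where $y\in\mathbb R^p$ and $u$ lies in the hyperplane $\sum_a u_a=0$ of $\mathbb R^{d+1}$. Impose

$$\pm y_i\le0\quad(1\le i\le p),\qquad -u_au_b\le0\quad(a<b).$$

The sum of all the constraints is $|u|^2/2$, and $M=\{y=0\}$. Hence the system is certified. Removing a linear constraint frees a coordinate ray. Removing the constraint $(a,b)$ frees the line $y=0$, $u\in\mathbb R(e_a-e_b)$. This proves the second assertion of i).

Note also that the system $x_1=\dots=x_{n-1}=0$, $x_n^2\le0$ has margin $1$ and no proper rigid subsystem. Therefore

$$R^*(n,\alpha)\ge R(n,\alpha)\ge n. \tag{7}$$

**Example 2.** Let $m\ge4$ be even, $r\ge1$ and $r+m-1\le n$. Write $x=(u,v,z)$, where $u\in\mathbb R^r$, the vector $v$ lies in the hyperplane $\sum_bv_b=0$ of $\mathbb R^m$, and $z$ collects the remaining coordinates. Impose

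$$g_{ab}=u_av_b+\frac{u_a^2}{\sqrt m}\le0\quad(1\le a\le r,\ 1\le b\le m),\qquad g_0=|v|^2+|z|^2-|u|^2\le0 .$$

All these forms have norm at most one, and

$$\sum_{a,b}g_{ab}+\frac{\sqrt m}2\,g_0=\frac{\sqrt m}2|x|^2 .$$

So the system has margin $1/(2r\sqrt m+1)$.

Suppose that a subsystem keeps at most $rm/2$ of the $g_{ab}$. For some $a$, the indices $b$ of the kept constraints $g_{ab}$ lie in a set $B$ of size $m/2$. Take

$$u=e_a,\qquad z=0,\qquad v_b=-\frac1{\sqrt m}\ \ (b\in B),\qquad v_b=\frac1{\sqrt m}\ \ (b\notin B).$$

Every kept $g_{a'b}$, and also $g_0$, vanishes on the line through this point. The subsystem is not rigid, even if all its constraints are imposed as equalities.

For $n\ge8$ choose $m=2\lfloor n/4\rfloor$ and $r=\min\{m,\lfloor 1/(3\alpha\sqrt m)\rfloor\}$. If $r\ge1$, the example has margin $\alpha$, and

$$R(n,\alpha)>\frac{rm}2\ge\min\Big\{\frac{m^2}2,\ \frac{\sqrt m}{12\alpha}\Big\}.$$

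Together with (7), this gives the lower bound in (4). If $r=0$, then $\sqrt n/\alpha<3n$. In that case, and also for $n<8$, inequality (7) alone suffices.

**Example 3.** For the lower bound in (6) we may assume $\alpha\le1/4$, by (7). Let $m=2^l$ be the largest power of two with $2m\le n$, and put

$$T=\min\{m^2,\lfloor1/(16\alpha^2)\rfloor\}.$$

Index a basis of $\mathbb R^m$ by $t\in\mathbb F_2^l$. The $m^2$ matrices

$$e_t\mapsto(-1)^{b\cdot t}e_{t+a},\qquad a,b\in\mathbb F_2^l,$$

are orthogonal matrices, and are pairwise orthogonal for the trace inner product. Choose $T$ of them, $U_1,\dots,U_T$, and let $\bar U$ be their mean. For $x=(u,v,z)$ with $u,v\in\mathbb R^m$, impose

$$g_j(x)=\tfrac12u^\top(U_j-\bar U)v+\alpha|x|^2\le0,\qquad 1\le j\le T .$$

These forms have norm at most one and mean $\alpha|x|^2$, so the system has margin $\alpha$.

Let $|S|\le T/2$. Choose $\zeta\in[-2\alpha,2\alpha]^T$ with $\sum_j\zeta_j=0$ and $\zeta_j=-2\alpha$ on $S$. The matrix $Z=m^{-1}\sum_j\zeta_jU_j$ satisfies $\operatorname{tr}((U_j-\bar U)^\top Z)=\zeta_j$. In its singular value decomposition $Z=\sum_{i=1}^m s_iu_iv_i^\top$ we have

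$$\sum_is_i\le\sqrt m\,(\operatorname{tr}Z^\top Z)^{1/2}=|\zeta|\le2\alpha\sqrt T\le\tfrac12 .$$

Put $x_i=\sqrt{s_i}\,(u_i,v_i,0)$ for $1\le i\le m$, and $x_0=(u_0,0,0)$ with $|u_0|^2=1-2\sum_is_i$. Then

$$\sum_{i=0}^m|x_i|^2=1,\qquad \sum_{i=0}^mg_j(x_i)=\frac{\zeta_j}2+\alpha=0\quad(j\in S).$$

Hence no linear combination of the $g_j$, $j\in S$, is positive definite, and $S$ is not certified. Thus

$$R^*(n,\alpha)>T/2\ge\min\{n^2/32,\ 1/(64\alpha^2)\}.$$

With (7), this proves the lower bound in (6).

We turn to the upper bounds. Changing the signs of some equality constraints, we assume that all $\mu_j\ge0$. Call $S\subset J$ *complete* if the vectors $a_j$ $(j\in S)$ and $-a_j$ $(j\in S\cap E)$ generate $M^\perp$ as a convex cone. The set $J$ is complete by (2), because $\mu_j>0$ on $I$.

**Lemma 1** *a) Let $S_1\subset J$, possibly empty, satisfy $\sum_{j\in S_1}\nu_ja_j=0$ with all $\nu_j>0$. Let $p'$ be the rank of these $a_j$. Then $S_1$ extends to a complete set $S$ by adding at most $2(p-p')$ indices.*

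*b) If also $\sum_{S_1}\nu_jq_j$ is positive definite, then $S$ is certified by multipliers arbitrarily close to $\nu$.*

*c) Let $S$ be any complete set, and let $\sigma>0$. Suppose that*

$$\max_{j\in S}\big(\langle a_j,w\rangle+q_j(\xi)\big)>\sigma\quad\text{for all } w\in M^\perp,\ \xi\in M,\ |\xi|=1. \tag{8}$$

*Then $\Phi_S(x)\ge\sigma|x|^2$ near $0$.*

**Proof of Lemma 1.** The $a_j$, $j\in S_1$, generate their linear span $V$ as a cone. The theorem of Steinitz says that a set generating an $l$-dimensional space as a cone has a subset of at most $2l$ vectors which does the same. Applying it in $M^\perp/V$ gives a).

A finite set generating a linear space as a cone has a linear dependence with all coefficients positive. Hence there is $\mu^0$, supported on $S$ and positive on $S\cap I$, with $\sum\mu_j^0a_j=0$. The common kernel of the gradients in $S$ is $M$. The multipliers $\nu+\varepsilon\mu^0$ with small $\varepsilon>0$ prove b).

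If c) fails, there is a sequence of nonzero points $x\to0$ with $\Phi_S(x)<\sigma|x|^2$. Let $y$ be the projection of $x$ onto $M^\perp$. Completeness gives $\Phi_S(x)\ge b|y|-O(|x|^2)$ for some $b>0$, so $y=O(|x|^2)$. Along a subsequence, $x/|x|\to\xi\in M$ and $y/|x|^2\to w\in M^\perp$. By Taylor's formula,

$$\langle a_j,w\rangle+q_j(\xi)=\lim\frac{g_j(x)}{|x|^2}\le\sigma,\qquad j\in S,$$

which contradicts (8). □

**The upper bound in i).** By the conic Carathéodory theorem, the pair $(0,\sum\mu_jq_j)$ is a positive combination of linearly independent pairs $(a_j,q_j)$, $j\in S_1$. If these $a_j$ have rank $p'$, then $|S_1|\le p'+d(d+1)/2$. Lemma 1 gives a certified subsystem of size at most $2p+d(d+1)/2$.

The expression $2(n-d)+d(d+1)/2$ is convex in $d$. Its values at $d=1$ and $d=n$ are $2n-1$ and $n(n+1)/2$, and $2n-1\le n(n+1)/2$. This proves i).

**The upper bound in iii).** We use a variational form of partial rounding (compare [12]). Let $k=\lfloor16\alpha^{-2}\ln d\rfloor+1$ and $\theta=\alpha k/4$. Replace each index $j$ by $k$ copies of weight $\mu_j/k$. The resulting weight vector $\nu^0$ lies in the polytope

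$$0\le\nu_i\le1/k,\qquad\sum_i\nu_i=1,\qquad\sum_i\nu_ia_i=0 .$$

Let $A_i$ be the matrix of $q_i$ in an orthonormal basis of $M$. Let $\nu$ minimize, over this polytope, the function

$$\Psi(\nu)=\ln\operatorname{tr}\exp\Big(-\theta\sum_i\nu_iA_i\Big)-\theta^2|\nu|^2 .$$

For symmetric $A,B$, the second derivative of $t\mapsto\ln\operatorname{tr}\exp(A+tB)$ lies in $[0,\|B\|^2]$ (see [13]). So the Hessian $H$ of the first term of $\Psi$ is positive semidefinite, with diagonal entries at most $\theta^2$.

Suppose that exactly $r$ coordinates of $\nu$ lie strictly between $0$ and $1/k$. The variations of these coordinates which preserve the linear equations form a space $V$ with $\dim V\ge r-p-1$. By minimality, $H\succeq2\theta^2\,\mathrm{Id}$ on $V$. Taking traces gives

$$2\theta^2(r-p-1)\le\operatorname{tr}(H|_V)\le\theta^2r .$$

Thus $r\le2p+2$, and $\nu$ has at most $k+2p+2$ nonzero coordinates.

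Let $\lambda$ be the least eigenvalue of $\sum\nu_iA_i$. Since $|\nu|^2\le1/k$,

$$-\theta\lambda-\theta^2/k\le\Psi(\nu)\le\Psi(\nu^0)\le\ln d-\theta\alpha .$$

Hence $\lambda\ge3\alpha/4-4\ln d/(\alpha k)>\alpha/2$. Merge the copies and apply Lemma 1, which adds at most $2p$ indices. The new multipliers can be taken close enough to $\nu$ to give margin $\alpha/2$ after normalization. Together with i), this proves iii).

**The upper bound in ii).** This follows from the next statement.

**Proposition 1** *Let $n\ge2$, $d\ge1$, $p+d\le n$ and $0<\alpha\le1$. Suppose that vectors $a_j\in\mathbb R^p$, forms $q_j$ on $\mathbb R^d$ with $\|q_j\|\le1$, and a probability vector $(\mu_j)_{j\in J}$ satisfy (2) with $M=\mathbb R^d$. Then there is $S\subset J$ with $|S|\le C(p+\sqrt n/\alpha)\ln^2n$ such that*

$$\max_{j\in S}\big(\langle a_j,w\rangle+q_j(\xi)\big)>\alpha/2\quad\text{for all } w\in\mathbb R^p,\ |\xi|=1. \tag{9}$$

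Indeed, adjoin to $S$ a complete set of at most $2p$ indices. Lemma 1 c) gives (5). Together with i), this gives the upper bound in (4).

**Proof of Proposition 1.** By Carathéodory's theorem we may assume that all $\mu_j>0$ and

$$|J|\le p+d(d+1)/2+1\le n^2.$$

The set $S=J$ satisfies (9), as we see by averaging with the weights $\mu_j$. It is small enough if $\alpha\le n^{-2}$, so assume $\alpha>n^{-2}$. Decreasing $p$ if necessary, assume also that the $a_j$ span $\mathbb R^p$. Put $L=\ln n$.

We will draw $S$ at random. The gradients are not assumed bounded, so we first choose a suitable distribution. This is a version of the change of density of Lewis [11], used for sampling in [4].

**Lemma 2** *There are a probability vector $\pi$ with $\pi_j\ge\mu_j/2$ and a positive definite matrix $G$ such that the vectors $b_j=(\mu_j/\pi_j)G^{-1/2}a_j$ satisfy*

$$\sum_j\pi_jb_j=0,\qquad\sum_j\pi_jb_jb_j^\top=\mathrm{Id},\qquad|b_j|^2\le2p. \tag{10}$$

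**Proof of Lemma 2.** If $p=0$, take $\pi=\mu$. Otherwise put $G(\pi)=\sum_j\mu_j^2a_ja_j^\top/\pi_j$, and minimize $\ln\det G(\pi)$ over probability vectors with $\pi_j\ge\mu_j/2$. The two identities in (10) hold by construction.

The partial derivative of $\ln\det G$ in $\pi_j$ equals $-|b_j|^2$. If $\pi_i>\mu_i/2$, mass can be moved from $i$ to any other index. Minimality then forces $|b_i|=\max_j|b_j|$. Such indices $i$ have total $\pi$-mass at least $1/2$. Since $\sum_j\pi_j|b_j|^2=p$, the last assertion follows. □

Define

$$Q_j(\xi)=\xi^\top B_j\xi=\frac{\mu_j}{4\pi_j}\Big(q_j(\xi)-\frac\alpha2|\xi|^2\Big),\qquad\beta=\frac\alpha8,\qquad\Delta=\beta p+\sqrt n,$$

with $B_j$ symmetric. Then $\|B_j\|\le1$ and $\sum_j\pi_jQ_j(\xi)\ge\beta|\xi|^2$. Consider the vectors $f\in\mathbb R^J$ of the form

$$f_j=\langle b_j,z\rangle+Q_j(\xi),\qquad z\in\mathbb R^p,\quad|\xi|\le1. \tag{11}$$

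Write $f_j^+=\max\{f_j,0\}$, and let $\mathcal F$ be the set of vectors (11) with $\sum_j\pi_jf_j^+=\beta$. Every vector (11) has $\sum_j\pi_jf_j\ge0$, so

$$\sum_j\pi_j|f_j|\le2\beta,\qquad f\in\mathcal F. \tag{12}$$

It suffices to find $S$ on which every $f\in\mathcal F$ has a positive coordinate. To see this, suppose that (9) fails at $(w,\xi)$, and take $z=G^{1/2}w/4$ in (11). The resulting $f$ is nonpositive on $S$ and has $\sum\pi_jf_j^+\ge\beta$. Replacing $(z,\xi)$ by $(tz,\sqrt t\,\xi)$ multiplies $f$ by $t$, and a suitable $t\in(0,1]$ puts it in $\mathcal F$.

The next lemma bounds the size of $\mathcal F$ at each scale.

**Lemma 3** *Every $f\in\mathcal F$ has $\|f\|_\infty\le4\Delta$. For $\beta/2\le\delta\le4\Delta$, the set $\mathcal F$ can be partitioned into at most $\exp(C_1L\Delta/\delta)$ cells of $\ell_\infty$-diameter at most $\delta$.*

**Proof of Lemma 3.** Let $\gamma$ be a standard Gaussian vector in $\mathbb R^p$. We use three known inequalities.

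- *Sudakov* [10, §3.3]. A bounded set $K\subset\mathbb R^p$ with $\mathbb E\sup_{z\in K}\langle\gamma,z\rangle\le W$ is covered by at most $\exp(CW^2/\eta^2)$ Euclidean balls of radius $\eta$.
- *Dual Sudakov* [10, §3.3]. If a norm $N$ has $\mathbb EN(\gamma)\le\ell$, then a Euclidean ball of radius $\eta$ is covered by at most $\exp(C\eta^2\ell^2/\varepsilon^2)$ balls of radius $\varepsilon$ in the norm $N$.
- *Matrix Gaussian series* [17, Theorem 4.1.1]. For symmetric $d\times d$ matrices $D_l$, we have $\mathbb E\|\sum_l\gamma_lD_l\|\le\sqrt{2\ln(2d)}\,\|\sum_lD_l^2\|^{1/2}$.

Recall also that the largest absolute value of at most $n^2$ centered Gaussian variables, each of variance at most $s^2$, has expectation at most $Cs\sqrt L$.

Put $\varepsilon=\delta/4$. We cover the two terms of (11) separately by $\ell_\infty$-balls of radius $\varepsilon$.

*The linear term.* This term is absent if $p=0$. By (10),

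$$z=\sum_j\pi_jf_jb_j-\sum_j\pi_jQ_j(\xi)b_j. \tag{13}$$

By (12), the first sum lies in $2\beta\operatorname{conv}\{\pm b_j\}$. The coordinate functions $j\mapsto b_{jl}$ are orthonormal in $L^2(\pi)$, so the second sum has length at most one by Bessel's inequality. Hence

$$|f_j|\le\sqrt{2p}\,\big(2\beta\sqrt{2p}+1\big)+1\le4\Delta .$$

Let $K$ be the set of all vectors (13) arising from $\mathcal F$, and let $N(z)=\max_j|\langle b_j,z\rangle|$. Then $\mathbb EN(\gamma)\le\ell:=C\sqrt{pL}$. Put $D_l=\sum_j\pi_jb_{jl}B_j$. Bessel's inequality also gives

$$\sum_l|D_l\xi|^2\le\sum_j\pi_j|B_j\xi|^2\le|\xi|^2,$$

so $\|\sum_lD_l^2\|\le1$. Therefore

$$\mathbb E\sup_{z\in K}\langle\gamma,z\rangle\le2\beta\ell+\mathbb E\Big\|\sum_l\gamma_lD_l\Big\|\le W:=C\sqrt L\,(\beta\sqrt p+1).$$

Apply the two Sudakov inequalities in succession, with $\eta^2=W\varepsilon/\ell$; such two-step coverings appear in [4]. They cover $K$ by at most

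$$\exp(CW\ell/\varepsilon)\le\exp(CL\Delta/\delta) \tag{14}$$

balls of radius $\varepsilon$ in the norm $N$.

*The quadratic term.* Write $Q(\xi)=(Q_j(\xi))_{j\in J}$. Let $X$ be a maximal subset of the unit ball such that $\|Q(\xi)-Q(\xi')\|_\infty>\varepsilon$ for distinct $\xi,\xi'\in X$. The balls of radius $\varepsilon$ centered at the points of $Q(X)$ cover the image of the unit ball. We claim that

$$|X|\le2\exp(CL\sqrt n/\varepsilon). \tag{15}$$

Suppose first that $\varepsilon\le n^{-1/2}$. The map $Q$ is $2$-Lipschitz on the unit ball, and $\varepsilon\ge n^{-2}/64$. Comparing volumes gives $|X|\le(1+4/\varepsilon)^d\le\exp(CnL)$, which implies (15).

Suppose now that $\varepsilon>n^{-1/2}$. In this range (15) is a covering form of the square-root compression of pure quantum states [7, 14]. We prove it by the Gaussian translation argument used for the dual Sudakov inequality in [10].

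Let $h,h'\in\mathbb R^d$ be independent centered Gaussian vectors with covariance $\tau^2\mathrm{Id}$, where $\tau^2=c\varepsilon/(L\sqrt n)$. Let $\Gamma$ be their joint law. For $|\xi|\le1$ put

$$Y_\xi(h,h')=\max_j\big(|h^\top B_j\xi|+|\xi^\top B_jh'|+|h^\top B_jh'|\big).$$

Conditioning on $h'$ in the last term, we obtain

$$\mathbb EY_\xi\le C\sqrt L\,(\tau+\tau^2\sqrt d)\le C(\sqrt c+c)\,\varepsilon\le\varepsilon/4$$

if $c$ is small enough. So the centrally symmetric set $\Omega_\xi=\{Y_\xi\le\varepsilon/2\}$ has $\Gamma(\Omega_\xi)\ge1/2$.

For any centrally symmetric measurable set $\Omega$, averaging the translated Gaussian density over opposite points gives $\Gamma(y+\Omega)\ge e^{-|y|^2/(2\tau^2)}\Gamma(\Omega)$. Hence

$$\Gamma\big((\xi,\xi)+\Omega_\xi\big)\ge\tfrac12e^{-1/\tau^2}.$$

Every pair $(u,v)$ in this translate satisfies $|u^\top B_jv-Q_j(\xi)|\le\varepsilon/2$ for all $j$. The translates corresponding to distinct $\xi\in X$ are therefore disjoint. Thus $|X|\le2e^{1/\tau^2}$, which is (15).

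Assign each $f\in\mathcal F$ to one pair of balls containing its two terms. The resulting cells have diameter at most $4\varepsilon=\delta$. Their number is at most the product of (14) and (15). The factor $2$ is absorbed in the exponent because $\delta\le4\Delta$. □

We can now choose $S$. We may assume $C_1\ge12$. Consider the scales $\delta_i=2^{i-1}\beta$, $i\ge0$, which do not exceed $4\Delta$. There are at most $CL$ of them, since $\beta>n^{-2}/8$. At each scale fix a partition as in Lemma 3, and for each nonempty cell $P$ put

$$J_P=\{j:\ f_j>0\text{ for all }f\in P\}.$$

If $P$ has scale $\delta_i$ and $f\in P$, then

$$\{j:f_j>\delta_i\}\subset J_P\subset\{j:f_j>0\}. \tag{16}$$

Form $S$ by $k$ independent draws from $\pi$. Call a cell $P$ of scale $\delta_i$ *heavy* if $\pi(J_P)\ge2C_1L\Delta/(k\delta_i)$. The probability that $S$ misses $J_P$ for some heavy cell is at most

$$\sum_i\exp(-C_1L\Delta/\delta_i)\le\sum_{l\ge0}\exp(-3L\,2^l)<\tfrac12 .$$

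Fix an $S$ which meets $J_P$ for every heavy cell.

Suppose that some $f\in\mathcal F$ is nonpositive on $S$. By the second inclusion in (16), no cell containing $f$ is heavy. By the first inclusion and the bound $\|f\|_\infty\le4\Delta$,

$$\beta=\int_0^{4\Delta}\pi\{j:f_j>t\}\,dt\le\frac\beta2+\sum_i\delta_i\,\pi\{j:f_j>\delta_i\}\le\frac\beta2+\frac{CL^2\Delta}{k}.$$

This is impossible once $k>2CL^2\Delta/\beta=2CL^2(p+8\sqrt n/\alpha)$. Proposition 1, and with it Theorem 1, is proved. □
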